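\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\allowdisplaybreaks

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\scal}[2]{\left\langle #1,#2 \right\rangle}
\DeclareMathOperator*{\hilberg}{hilb}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\mean}{\mathbf{E}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\title{Short memory and recoding: \\ Arbitrary fluctuation rates and a
  generic obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle

\begin{abstract}
  D\k{e}bowski's short memory condition limits the growth of the
  variance-to-mean ratios $\gamma_k$ for counts of strings of length
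  $k$. We ask whether every ergodic source can be given short memory
  by an invertible stationary code. Consider an aperiodic ergodic
  $D$-ary source with entropy rate below $\log D$ and a sequence
  $a_n\uparrow\infty$ with $a_n/n\downarrow 0$. We construct an
  invertible code, altering an arbitrarily small fraction of symbols,
  after which the count of each string in every window of length $n$
  deviates from its mean by $O(a_n)$. For each string of positive
  probability, the standard deviation has this order along a
  subsequence. This supplies the Jewett-Krieger theorem with optimal
  rates and shows that all $\gamma_k$ can be made finite. Their
  growth, however, cannot be controlled. A Baire generic source is
  independent of every finite-alphabet process with short memory under
  every stationary coupling.
\end{abstract}

\end{titlepage}

\section{Introduction}
\label{secIntroduction}

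A statistical law of a text may belong to the message or merely to its
spelling. In this article we tell the two apart for the short memory
condition, which D\k{e}bowski \cite{Debowski23} introduced to bound
the repetition time by the min-entropy. The condition makes two
demands. It asks that certain coefficients be finite and that they
grow slowly. We will see that the first demand is a matter of
spelling, whereas the second one restricts the message.

Let $X=(X_i)_{i\in\mathbb{Z}}$ be a stationary process over a finite
alphabet, with blocks $X_j^k:=(X_j,\ldots,X_k)$, shift $T$, and
Shannon entropy rate $h_1$. For a string $w$ of length $|w|=k$, we
write $P(w):=P(X_1^k=w)$. The counts and their dispersion coefficients
are
\begin{align}
  F_n(w)&:=\sum_{i=0}^{n-1}\mathbf{1}\{X_{i+1}^{i+k}=w\},
  &
  \gamma_k&:=\sup_{n\ge 1}\,\max_{|w|=k,\,P(w)>0}
  \frac{\var F_n(w)}{\mean F_n(w)}.
\end{align}
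The process has \emph{short memory} if $\gamma_k\le\exp(k^{o(1)})$. As
shown in \cite{Debowski23}, this holds when the $\phi$-mixing rate is
summable. It is also remarked there that natural language may fail the
condition because of Taylor's law \cite{KobayashiTanakaIshii18}, which
suggests that $\var F_n(w)$ grows faster than $n$. Unlike $h_1$, the
coefficients $\gamma_k$ depend on how the source is written down. So
it is natural to ask whether such a failure can always be repaired by
rewriting the source without loss of information.

Let us recall what is known about counts under recoding. By the
Jewett-Krieger theorem \cite{Jewett70,Krieger72,DenkerOther76}, an
ergodic source with $h_1<\log D$ is isomorphic to a $D$-ary process in
which
\begin{align}
  \label{JewettKrieger}
  F_n(w)=nP(w)+o(n)
\end{align}
for each string $w$, uniformly over realizations. The theorem gives no
rate, so it does not yield even $\gamma_1<\infty$. Rates are
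understood for a single event. In an aperiodic ergodic system, ergodic
averages may converge arbitrarily slowly \cite{Krengel78}. At the
other extreme, Hal\'asz \cite{Halasz76} constructed nontrivial events
whose counts deviate from the mean by $O(a_n)$, where $a_n$ tends to
infinity as slowly as we wish. His result does not control the
intersections of shifted copies of the event, which is what strings
are. In fact, for a typical partition, occurrences of long strings
cluster strongly \cite{DownarowiczOther10}.

Our aim is to obtain a prescribed rate for all strings at once and
then to see how far this remains from short memory. We need a few
notions.

First, a process $Y$ is a \emph{factor} of $X$ if $Y_i=f(T^iX)$ for a
measurable $f$. It is a \emph{recoding} of $X$ if also $X$ is almost
surely a function of $Y$, i.e., if the code is an isomorphism. Two
processes are \emph{disjoint} \cite{Furstenberg67} if they are
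independent under every jointly stationary coupling. Then no
stationary code, even a lossy and randomized one, can turn one into
the other while retaining any information.

Second, a property holds for a \emph{generic} $D$-ary process if it
holds on a dense $G_\delta$ set of stationary laws in the weak
topology. For $D\ge 2$, a generic process is ergodic and aperiodic and
has $h_1=0$ \cite{Parthasarathy61,DenkerOther76}.

Third, a \emph{rate} is a positive sequence $(a_n)_{n\ge 1}$ such that
$a_n\uparrow\infty$ and $a_n/n\downarrow 0$. Every positive sequence
that tends to infinity dominates some rate.

We can now state the results. Most of the work goes into the first one.

\begin{theorem}
  \label{theoMainOne}
  Consider an aperiodic stationary ergodic process $X$ over a $D$-ary
  alphabet with $h_1<\log D$, a rate $(a_n)$, and $\eta>0$. There
  exist a recoding $Y$ of $X$ over the same alphabet, with
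  $P(Y_0\neq X_0)<\eta$, and constants $C_k<\infty$ such that the
  counts and probabilities of strings in $Y$ satisfy
  \begin{align}
    \label{MainUpper}
    |F_n(w)-nP(w)|&\le C_{|w|}\,a_n
    \quad\text{a.s., for all $w$ and $n$},
    \\
    \label{MainLower}
    \limsup_{n\to\infty}\frac{\var F_n(w)}{a_n^2}&>0
    \quad\text{for all $w$ with $P(w)>0$}.
  \end{align}
  In particular, for $a_n=\sqrt{n}$, all coefficients $\gamma_k$ of
  $Y$ are finite.
\end{theorem}
\noindent
\emph{Remark 1:} Bound (\ref{MainUpper}) extends to every point of the
support of $Y$, which is therefore a strictly ergodic subshift. By
Krieger's generator theorem \cite{Krieger70}, every aperiodic ergodic
automorphism of entropy below $\log D$ has such a model. Thus the
remainder $o(n)$ in (\ref{JewettKrieger}) can be replaced by one that
diverges arbitrarily slowly.
\\
\emph{Remark 2:} A bounded remainder is impossible in general, for a
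known reason, cf.\ \cite{Halasz76}. If $\sup_n\var F_n(w)<\infty$ then
$F_1(w)-P(w)=f-f\circ T$ for a real $f\in L^2$, and $e^{2\pi if}$ is
an eigenfunction with eigenvalue $e^{2\pi iP(w)}$. For a weakly mixing
source, this forces $P(w)\in\{0,1\}$.
\\
\emph{Remark 3:} Recall the Hilberg exponent
$\hilberg_{n} x_n:=\max\{0,\limsup_n\log x_n/\log n\}$. Taking for
$a_n$ one of $1+\log n$, $n^{\alpha/2}$, and $n/(1+\log n)$, we obtain
$\hilberg_{n}\var F_n(w)=\alpha$ for all strings of positive
probability, where $\alpha\in[0,2]$ is arbitrary. So a sparse and
reversible set of misprints can set this exponent at will. The
statement concerns growth in $n$ for a fixed string, rather than the
regression across words measured in \cite{KobayashiTanakaIshii18}.

Theorem \ref{theoMainOne} does not say how $C_k$ grows. The next
theorem shows that no construction could give a bound that is valid
for all sources.

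\begin{theorem}
  \label{theoMainTwo}
  Fix $D\ge 2$ and any sequence $(\Gamma_k)$ of positive numbers. A
  generic $D$-ary process is disjoint from all stationary
  finite-alphabet processes that satisfy, for some $\alpha<2$ and all
  sufficiently large $k$,
  \begin{align}
    \label{Controlled}
    \var F_n(w)\le \Gamma_k n^{\alpha}
    \quad\text{for all $n\ge 1$ and $|w|=k$}.
  \end{align}
  In particular, a generic process is disjoint from all
  finite-alphabet processes with short memory.
\end{theorem}
\noindent
\emph{Remark:} The closest result known to us is due to del Junco
\cite{DelJunco81}, who showed that a generic automorphism is disjoint
from a given ergodic one. Here a single generic set serves an
uncountable class. No ergodic source with $h_1>0$ can be disjoint from
all short memory processes, since it has an IID factor by Sinai's
theorem. Nevertheless, the obstruction to lossless coding persists.

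\begin{theorem}
  \label{theoMainThree}
  For every $h\in[0,\infty)$ there is a stationary ergodic
  finite-alphabet process with $h_1=h$ that is not a factor of any
  finite-alphabet process with short memory. In particular, none of
  its finite-alphabet recodings has short memory.
\end{theorem}
\noindent
\emph{Remark:} We do not characterize the sources that do admit a
recoding with short memory.

Several tools are borrowed. Markers and successive small corrections
of a code come from proofs of generator theorems
\cite{Krieger70,DenkerOther76}. Our feedback rule is a vector version
of the control of the running digital sum in recording codes
\cite{Immink04}. Splitting a discrepancy along a hierarchy of words is
customary for substitutions \cite{Adamczewski04}. The use of
incompatible periods in category arguments goes back to
\cite{KatokStepin67}.

The article proceeds as follows. Section \ref{secSteering} contains
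three deterministic lemmas. In Section \ref{secCode}, we build the
code, and in Section \ref{secSandwich}, we bound its counts from both
sides. Section \ref{secObstruction} treats disjointness. The three
theorems are deduced in Section \ref{secLast}.

\section{Steering the counts}
\label{secSteering}

A \emph{vocabulary} is a finite set $V$ of at least two \emph{words},
which have positive integer lengths $|x|$ with greatest common divisor
$1$. A \emph{phrase} $u$ is a finite sequence of words, and a
subphrase is a contiguous part of it. The length $|u|$ is the sum of
the lengths of its words. The \emph{composition} $N(u)\in\mathbb{Z}^V$
lists how many times each word is used. For $v\in\mathbb{R}^V$, we put
$\lambda(v):=\sum_x v(x)|x|$, and we let $\mathcal{H}:=\ker\lambda$. A
\emph{frequency vector} is a strictly positive $p\in\mathbb{R}^V$ with
$\lambda(p)=1$. It defines the \emph{discrepancy}
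\begin{align}
  \Delta(u):=N(u)-|u|p\in\mathcal{H},
\end{align}
which is additive under concatenation. Norms of vectors are Euclidean.

The first lemma provides a few phrases that can compensate any bounded
disturbance. It matters that the constants do not depend on the length
of these phrases.

\begin{lemma}
  \label{theoSteering}
  Given $V$ and $p$, there are constants $0<B\le K$ and vectors
  $z_x\in\mathcal{H}$, $x\in V$, with $2B<\norm{z_x}\le K-B$ and the
  following properties.
  \begin{enumerate}
  \item Each $v\in\mathbb{R}^V$ with $\lambda(v)\in\mathbb{Z}$ has at
    least two \emph{roundings}, i.e., vectors $v'\in\mathbb{Z}^V$ with
    $\lambda(v')=\lambda(v)$ and $\norm{v'-v}\le B$.
  \item Let $g_x$, $x\in V$, be phrases of a common length $L$ with
    $\norm{\Delta(g_x)-z_x}\le B$. Then the vectors $N(g_x)$ form a
    basis of $\mathbb{R}^V$, in which $p$ has strictly positive
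    coordinates.
  \item For such phrases, let $y_{i+1}=y_i+\Delta(g_{x_i})+\zeta_i$,
    where $x_i$ minimizes $\scal{y_i}{\Delta(g_x)}$ and
    $y_0,\zeta_0,\zeta_1,\ldots\in\mathcal{H}$ have norms at most
    $3B$. Then $\norm{y_i}\le K$ for all $i$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The integer points of $\mathcal{H}$ form a lattice of full rank. As
  the lengths are coprime, the integer points with a given integer
  value of $\lambda$ form a translate of it. This yields $B$ and claim
  1.

  Let $\mathbf{1}_x$ be the unit vector of $x$. The nonzero vectors
  $z_x^\circ:=\mathbf{1}_x-|x|p$ span $\mathcal{H}$ and satisfy
  $\sum_x p(x)z_x^\circ=0$. Hence $\min_x\scal{y}{z_x^\circ}<0$ on the
  unit sphere of $\mathcal{H}$. By compactness, for a large $R$ the
  vectors $z_x:=Rz_x^\circ$ satisfy $\norm{z_x}>2B$ and
  $\min_x\scal{y}{z_x}\le-5B\norm{y}$. Consequently,
  \begin{align}
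    \label{Inward}
    \min_{x\in V}\scal{y}{\Delta(g_x)}\le-4B\norm{y},
    \quad y\in\mathcal{H}.
  \end{align}
  Thus the $\dim\mathcal{H}+1$ points $\Delta(g_x)$ are the vertices
  of a simplex in $\mathcal{H}$ that has $0$ in its interior. Claim 2
  follows since $N(g_x)=Lp+\Delta(g_x)$.

  Put $G:=\max_x\norm{z_x}+4B$. Then $\norm{y_{i+1}-y_i}\le G$, and
  (\ref{Inward}) gives
  $\norm{y_{i+1}}^2\le\norm{y_i}^2-2B\norm{y_i}+G^2$. The norm can
  increase only from a value below $G^2/(2B)$. So claim 3 holds with
  $K:=G+G^2/(2B)$.
\end{proof}

We will also need to arrange a prescribed stock of words. For this we
use the Steinitz lemma, with the constant of Grinberg and Sevast'yanov.

\begin{lemma}[\cite{GrinbergSevastyanov80}]
  \label{theoSteinitz}
  A finite family of vectors in $\mathbb{R}^d$ with norms at most $1$
  and sum $0$ can be ordered so that all partial sums have norms at
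  most $d$.
\end{lemma}

Given two distinguished words $b\neq s$, we call a phrase
\emph{sealed} if it ends with $bss$ and each $s$ except the final one
is directly preceded by $b$. In a concatenation of sealed phrases,
$ss$ occurs exactly at their ends. From now on, the rate $(a_n)$ is
fixed.

\begin{lemma}
  \label{theoOrdering}
  Let $W$ be a vocabulary whose words are phrases over $V$ with
  lengths at least $L$ and $\norm{\Delta}\le K$. Let $b,s\in W$ be
  distinct, and suppose that $\theta a_L\ge 48K\card V$. For each
  $A<\infty$ there is an $n_0$ with the following property. Every
  phrase over $W$ with $\norm{\Delta}\le A$ that uses $s$ at least
  $n_0$ times, and $b$ at least as often as $s$, can be permuted into
  a sealed phrase whose nonempty subphrases $u$ satisfy
  \begin{align}
    \label{Ordered}
    \norm{\Delta(u)}\le\tfrac{1}{2}\theta a_{|u|}.
  \end{align}
  Here $\Delta$ is evaluated after expanding into words of $V$.
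\end{lemma}
\begin{proof}
  Set aside $bss$ for the end and join each remaining $s$ with a $b$
  into a unit $bs$. Treat the other words as single units. There are
  $m\ge n_0-2$ units. Their discrepancies have norms at most $2K$ and
  a sum $z$ with $\norm{z}\le A+3K$. Subtracting $z/m$ from each, we
  get vectors of norms at most $4K$, which we order by Lemma
  \ref{theoSteinitz}. A subphrase $u$ consists of at most
  $\min\{m,|u|\}$ consecutive units and at most four further words.
  Hence
  \begin{align}
    \norm{\Delta(u)}\le 8K\card V+4K+(A+3K)\min\{1,|u|/m\}.
  \end{align}
  The first two terms add up to at most
  $\theta a_L/4\le\theta a_{|u|}/4$. The last one is at most
  $\theta a_{|u|}/4$ for a large $n_0$, because
  $\sup_n\min\{1,n/m\}/a_n\to 0$ as $m\to\infty$.
\end{proof}

\section{Constructing the code}
\label{secCode}

Let $X$ be as in Theorem \ref{theoMainOne}, over the alphabet
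$\{0,\ldots,D-1\}$, and fix $\delta\in(0,1/10]$. The code is built in
levels. Each level keeps most of the previous one and overwrites a
small part so as to correct the word counts. The overwritten
information is saved in slots that the previous level has left blank.

We use two standard facts. By the ergodic theorem, for a bounded $f$,
\begin{align}
  \label{Birkhoff}
  \max_{J\subset[-2\ell,2\ell]}
  \Big|\sum_{i\in J}(f\circ T^i-\mean f)\Big|=o(\ell)
  \text{ a.s.},
\end{align}
where $J$ ranges over intervals. Moreover, for each $\ell$ we can cut
$\mathbb{Z}$ into intervals of lengths $\ell$ and $\ell+1$ by a
measurable function of $X$ that commutes with the shift. Indeed,
aperiodicity provides an event of positive probability whose return
times exceed $\ell^2$, and it suffices to subdivide the gaps between
its occurrences.

\paragraph{The form of a level.}
Level $j\ge 0$ has a vocabulary $V_j$ and a frequency vector $p_j$,
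which define $N_j$, $\lambda_j$, $\mathcal{H}_j$, and $\Delta_j$. The
vocabulary consists of:
\begin{itemize}
\item a \emph{marker} $s_j$ of length $L_j+1$;
\item two \emph{storage words} $b_j$ and $b_j'$ of length $L_j$;
\item for $j\ge 1$, \emph{steering words} $g_x$, $x\in V_{j-1}$, of
  length $L_j$;
\item \emph{data words}, which are longer than $L_j+1$.
\end{itemize}
Words of $V_0$ are $D$-ary strings. Words of $V_{j+1}$ are phrases
over $V_j$, sealed with respect to $b_j$ and $s_j$. For $j\ge 1$, let
$M_j$ be the matrix with columns $N_{j-1}(x)$, $x\in V_j$. We also
choose a direction $e_j\in\mathcal{H}_j$ that is \emph{irrational},
meaning that the only rational linear functionals vanishing at $e_j$
are multiples of $\lambda_j$.

Next, level $j$ cuts $\mathbb{Z}$ into \emph{frames} of lengths in
$[\ell_j/2,2\ell_j]$. Each frame is declared good or bad and receives
a data word. All of this depends measurably on $X$ and commutes with
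the shift. The data word occupies the initial part of the frame. The
rest, called the \emph{tail}, consists of $3t_j+1$ blank slots of
length $L_j$. Namely, $t_j+1$ steering slots alternate with $t_j$
pairs of storage slots.

A run of consecutive frames is turned into a phrase over $V_j$ by
\emph{filling} it with a \emph{profile} $\psi$, which is a real
function with $\psi(0)=0$. Each storage pair receives $b_jb_j'$ or
$b_j'b_j$ and so records one bit. For $j=0$, the steering slots receive
$b_0$. For $j\ge 1$, they are filled from left to right. If $u$ is the
part of the run preceding the slot, we insert the steering word $g$
that minimizes
\begin{align}
  \label{Feedback}
  \scal{\Delta_{j-1}(u)-\psi(|u|)e_{j-1}}{\Delta_{j-1}(g)},
\end{align}
with ties broken in a fixed order. The composition of the filled run
does not depend on the recorded bits.

We maintain three conditions, with constants $\kappa_j>0$ and
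$0<\epsilon_j\le 2^{-j}\delta$.
\begin{itemize}
\item[(A)] The data word of a good frame determines the block of $X$
  on the whole frame. The origin lies in a bad frame with probability
  less than $\epsilon_j$. We have $t_j=\lceil 2\kappa_j\ell_j\rceil$.
  For all $n$, a Hamming ball of radius $3\epsilon_jn$ among $D$-ary
  strings of length $n$ has at most $2^{\kappa_jn/2}$ elements.
\item[(B)] We have $p_j=(1-\epsilon_j)q_j+\epsilon_jr_j$, where
  $q_j\ge 0$, $q_j(s_j)=0$, and $r_j$ is a frequency vector with
  $r_j(s_j)<r_j(b_j)$. Almost surely, $N_j(u)=|u|q_j+o(\ell)$ as
  $\ell\to\infty$, uniformly over filled runs $u$ in $[-2\ell,2\ell]$.
  For $j\ge 1$, this is required only of runs with
  $\norm{\Delta_{j-1}(u)}\le 5K_j$, where $K_j$ is defined in (C).
\item[(C)] For $j\ge 1$, we have $M_jp_j=p_{j-1}$ and
  $M_je_j=e_{j-1}$. Let $B_j$, $K_j$, and $z_x$ be given by Lemma
  \ref{theoSteering} for $V_{j-1}$ and $p_{j-1}$. The steering words
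  satisfy $\norm{\Delta_{j-1}(g_x)-z_x}\le B_j$, and all other words
  of $V_j$ satisfy $\norm{\Delta_{j-1}}\le B_j$. Finally,
  \begin{align}
    \label{Theta}
    \theta_ja_{L_j}\ge 48K_j\card V_{j-1},
    \quad\text{where }
    \theta_j:=\frac{2^{-j}}{\max_{0\le i<j}\norm{M_{i+1}\cdots M_{j-1}}}.
  \end{align}
\end{itemize}
The empty product is the identity. Note that (C) implies
$\Delta_{j-1}=M_j\Delta_j$. The bound on Hamming balls holds as soon
as $\epsilon_j$ is small enough for a given $\kappa_j$.

\paragraph{The initial level.}
Choose $h'\in(h_1,\log D)$. Then choose an integer $m\ge 1/\delta$ and
$\tau\in(0,\delta)$ such that
\begin{align}
  \label{Room}
  \left[(1-1/m)(\delta-\tau)-1/m\right]\log D>\delta h'.
\end{align}
Every word of $V_0$ ends with $10^m$ and, before this suffix, has
symbol $1$ at positions $1,m+1,2m+1,\ldots$. Its other positions are
called free. In a concatenation of such words, $0^m$ occurs exactly at
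their ends. Put $L_0:=2m+1$, pick $s_0$ and $b_0\neq b_0'$ of this
form, put $\kappa_0:=\tau/(8L_0)$, and choose $\epsilon_0$. Take
frames of lengths $\ell_0$ and $\ell_0+1$. For a large $\ell_0$, a
tail takes at most a fraction $\tau$ of its frame.

Fix a finite-order Markov measure $Q$ with positive transition
probabilities such that the cross entropy rate of $X$ with respect to
$Q$ is below $h'$. Split a frame of length $n$ into its last
$n_1:=\lceil\delta n\rceil$ positions and the preceding \emph{head}.
Call the frame good if the block of $X$ on the last $n_1$ positions
has $Q$-probability at least $e^{-h'n_1}$. There are at most
$e^{h'n_1}$ such blocks. By (\ref{Birkhoff}), the origin lies in a bad
frame with probability less than $\epsilon_0$ if $\ell_0$ is large.

The data word of a good frame copies $X$ on the free positions of the
head. It has at least $(1-1/m)(\delta-\tau)n-O(1)$ further free
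positions. By (\ref{Room}), for a large $\ell_0$ these suffice to
record the index of the last block and the at most $n/m+1$ uncopied
symbols of the head. A bad frame receives any word of the right form
and length. This gives (A). The vector $q_0$ in (B) exists by
(\ref{Birkhoff}), and $r_0$ is chosen freely subject to (B). An
irrational $e_0$ exists since countably many proper subspaces do not
cover $\mathcal{H}_0$.

\paragraph{The next level: short words.}
Suppose that levels $0,\ldots,j$ are built. They determine $B_{j+1}$,
$K_{j+1}$, $\theta_{j+1}$, and the vectors $z_x$, $x\in V_j$. For
$j\ge 1$, let $n_0$ be given by Lemma \ref{theoOrdering} for $W=V_j$,
the constants $K_j$, $L_j$, $\theta_j$, and
$A:=\norm{M_j}K_{j+1}+5K_j$. Call $v\in\mathbb{Z}^{V_j}$
\emph{admissible} if
\begin{align}
  \label{Admissible}
  v&\ge 0,
  &
  v(b_j)\ge v(s_j)&\ge n_0,
  &
  \norm{M_jv-\lambda_j(v)p_{j-1}}&\le A.
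\end{align}
Then the lemma gives a sealed phrase $\sigma(v)$ with composition $v$.
For $j=0$, we put $n_0:=2$, omit the last condition, and let
$\sigma(v)$ be any sealed phrase with composition $v$.

We have $p_j>0$ and $p_j(s_j)<p_j(b_j)$. So for a large $L$, all
roundings of $(L+1)p_j$, $Lp_j$, and $Lp_j+z_x$ are admissible, and
(\ref{Theta}) holds at level $j+1$ with $L_{j+1}:=L$. Applying
$\sigma$ to a rounding of $(L+1)p_j$, to two roundings of $Lp_j$, and
to a rounding of each $Lp_j+z_x$, we obtain the marker, the storage
words, and the steering words of $V_{j+1}$. They are distinct by Lemma
\ref{theoSteering}. Put $\kappa_{j+1}:=\epsilon_j/(8L)$ and choose
$\epsilon_{j+1}$.

\paragraph{The next level: data words.}
Only now do we choose a large $\ell=\ell_{j+1}$. In particular, we
require
\begin{align}
  \label{Lacunary}
  a_{\ell}&\ge\max\{2a_{\ell_j},\,j\ell_j\},
  &
  \frac{a_\ell}{\ell}&\le\frac{a_{\ell_j}}{2\ell_j}.
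\end{align}
Cut $\mathbb{Z}$ into intervals of lengths $\ell$ and $\ell+1$ and
move each cut rightwards to the nearest boundary of an old frame. The
new frames have lengths $\ell+O(1)$. For a large $\ell$, a new tail
takes at most a fraction $\epsilon_j$ of its frame.

Consider a new frame of length $n$, whose data word is to have length
$n'$. The old frames that begin within its first $(1-\epsilon_j)n'$
positions form the \emph{kept run}. Fill this run with the profile
\begin{align}
  \label{Tent}
  \psi(i):=\frac{a_\ell}{\ell}\max\{0,\min\{i,\ell/2-i\}\}
\end{align}
and call the result $u$. The bits will be specified shortly. We have
$|u|=(1-\epsilon_j)n'+O(1)$ and $|u|\ge(1-2\epsilon_j)n>\ell/2$.

Let $j\ge 1$. Since $a_\ell/\ell\to 0$, we may assume that
$\psi e_{j-1}$ varies by at most $B_j$ over any $2\ell_j$ positions.
Consecutive steering slots are separated by a data word or by a
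storage pair. Hence claim 3 of Lemma \ref{theoSteering} applies to the
left arguments of (\ref{Feedback}). Adding the words written since the
last steering slot, we see that every initial subphrase $u'$ of $u$
satisfies
\begin{align}
  \label{Tracking}
  \norm{\Delta_{j-1}(u')-\psi(|u'|)e_{j-1}}\le 2K_j+3B_j\le 5K_j.
\end{align}
In particular, $\norm{\Delta_{j-1}(u)}\le 5K_j$ because $\psi(|u|)=0$.

For any $j\ge 0$, let $v^*$ be a rounding of $n'p_j$. It is admissible
for a large $\ell$. Put $v:=v^*-N_j(u)$. Call the new frame good if
$v$ is admissible and bad old frames cover at most $\epsilon_jn$ of
its positions. The last condition of (\ref{Admissible}) always holds
for $v$, by the choice of $A$. By (B), for the frame containing the
origin,
\begin{align}
  v=n'p_j-(1-\epsilon_j)n'q_j+o(\ell)=\epsilon_jn'r_j+o(\ell)
  \text{ a.s.},
\end{align}
so the other conditions of (\ref{Admissible}) hold eventually. So does
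the condition on bad old frames, by (A) and (\ref{Birkhoff}). Thus for
a large $\ell$, the origin lies in a bad new frame with probability
less than $\epsilon_{j+1}$.

A good frame receives the data word $u\,\sigma(v)$, and a bad frame
receives $\sigma(v^*)$. Both are sealed, since $u$ contains no marker.
Both have composition $v^*$, so $\norm{\Delta_j}\le B_{j+1}$. We
include in $V_{j+1}$ the finitely many data words that occur with
positive probability.

It remains to specify the bits in a good frame. Decode each old data
word of the kept run as if its frame were good, writing zeros if this
is impossible. Write zeros outside the kept run. The resulting guess
differs from the block of $X$ on the new frame in at most
$3\epsilon_jn$ places. The kept run has at least
$\kappa_j|u|\ge\kappa_jn/2$ storage pairs. By (A), they can record the
index of the true block in the Hamming ball around the guess. The new
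data word determines $n'$ and $n$. It also determines the kept run,
since each old frame consists of exactly $3t_j+2$ words. Hence it
determines the guess, the index, and the true block. This proves (A)
at level $j+1$.

\paragraph{The next level: vectors.}
Write $M:=M_{j+1}$. By claim 2 of Lemma \ref{theoSteering}, the
columns of $M$ that belong to steering words form a basis. For data
and storage words, let $q_{j+1}$ be their frequency per unit length in
filled runs, which exists by (\ref{Birkhoff}). Put
$q_{j+1}(s_{j+1}):=0$ and determine the steering coordinates from
$Mq_{j+1}=p_j$. For a filled run $u$ as in (B), we have
\begin{align}
  M\left(N_{j+1}(u)-|u|q_{j+1}\right)=\Delta_j(u)=O(1).
\end{align}
The non-steering coordinates of the vector in parentheses are
$o(\ell)$, hence so are the steering ones. This applies in particular
to all runs filled with $\psi=0$, by the argument for
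(\ref{Tracking}). Therefore $q_{j+1}\ge 0$.

To define $r_{j+1}$, give the non-steering words small positive
weights, with the marker lighter than $b_{j+1}$, and solve
$Mr_{j+1}=p_j$ for the other coordinates. They are positive by claim 2
of Lemma \ref{theoSteering}. Define $p_{j+1}$ as in (B). Then
$Mp_{j+1}=p_j$. Both $r_{j+1}$ and $p_{j+1}$ are frequency vectors
since $\lambda_{j+1}=\lambda_j\circ M$.

Finally, we pick $e_{j+1}$ in the nonempty affine space
$M^{-1}\{e_j\}\subset\mathcal{H}_{j+1}$. A rational functional that
vanishes on this whole space vanishes on $\ker M$. So it equals
$c\circ M$ for a rational functional $c$ with $c(e_j)=0$, and hence it
is a multiple of $\lambda_{j+1}$. Each of the countably many other
rational functionals vanishes at most on a proper affine subspace.
Thus an irrational $e_{j+1}$ exists. This completes (B), (C), and the
induction.

\medskip

Let $E_j$ be the event that the origin lies in the data word of a good
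frame of level $j$ and that this frame belongs to the kept run of a
good frame of level $j+1$. A tail of level $j$ takes at most a
fraction $\epsilon_{j-1}$ of its frame, where $\epsilon_{-1}:=\delta$.
A kept run omits at most a fraction $2\epsilon_j$ of the new frame.
Hence
\begin{align}
  \label{Summable}
  \sum_{j\ge 0}P(E_j^c)
  \le\sum_{j\ge 0}(\epsilon_{j-1}+3\epsilon_j+\epsilon_{j+1})
  \le 11\delta.
\end{align}
This allows us to pass to the limit.

\begin{proposition}
  \label{theoLimit}
  There is a $D$-ary recoding $Y$ of $X$ with
  $P(Y_0\neq X_0)\le 14\delta$ and the following almost sure
  properties. For each $j$, the sequence $Y$ is tiled by words of
  $V_j$, and expanding the tiles of level $j+1$ gives the tiles of
  level $j$. On the event $\bigcap_{i\ge j}E_i$, the tile of level $j$
  at the origin is the data word of the frame of level $j$ at the
  origin, in its original position.
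\end{proposition}
\begin{proof}
  On $E_j$, the data word of level $j$ at the origin is a part of the
  data word of level $j+1$, in the same position. By (\ref{Summable})
  and the Borel-Cantelli lemma, this happens for all large $j$, and
  likewise at every other position. By (\ref{Lacunary}), we have
  $\sum_j1/\ell_j<\infty$, so any two positions eventually share a
  frame. Thus the data words at the origin are eventually nested and
  exhaust $\mathbb{Z}$. Their union defines $Y$ and its tilings. It
  does not depend on the choice of the origin, so $Y$ is a factor of
  $X$.

  Conversely, the occurrences of $0^m$ in $Y$ determine the tiling of
  level $0$. The occurrences of $s_js_j$ in the tiling of level $j$
  determine that of level $j+1$. By (A), decoding the tile of level
  $j$ at the origin returns $X_0$ for all large $j$. Hence $X$ is a
  function of $Y$.

  We have $Y_0=X_0$ if all $E_j$ occur and the origin is a free
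  position in the head of its frame of level $0$. The last condition
  fails with probability at most $\delta+1/m+O(1/\ell_0)$, which is
  below $3\delta$ for a large $\ell_0$.
\end{proof}

\section{Sandwiching the fluctuations}
\label{secSandwich}

In this section, counts and probabilities of strings refer to $Y$. Fix
a string $w$. Since $L_j\to\infty$, we can fix $i\ge 1$ with
$L_{i-1}\ge|w|$. Every tile of level $i$ is directly preceded by
$s_{i-1}$. Therefore the number $c(x)$ of occurrences of $w$ that end
within a tile $x\in V_i$ depends only on $x$. The number of
occurrences that end within a phrase $u$ of consecutive tiles equals
\begin{align}
  \label{Linear}
  \scal{c}{N_i(u)}=|u|\scal{c}{p_i}+\scal{c}{\Delta_i(u)}.
\end{align}
Below, the constants in $O(\cdot)$ are nonrandom and may depend on $w$
but not on $n$ or $j$.

\begin{proposition}
  \label{theoUpper}
  Almost surely, the number of occurrences of $w$ that end in any
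  interval of length $n$ is $nP(w)+O(a_n)$. Moreover,
  $P(w)=\scal{c}{p_i}$.
\end{proposition}
\begin{proof}
  The tiles of level $i$ contained in the interval form a phrase $u$
  of length $n-O(1)$. Remove from its two ends the words that do not
  belong to a complete tile of level $i+1$, regard the rest as a
  phrase over $V_{i+1}$, and continue. This splits $u$ into pieces, at
  most two for each $j\ge i$, where a piece of level $j$ is a
  subphrase of a word of $V_{j+1}$. The pieces of level $i$ have
  bounded lengths.

  Let $u'$ be a nonempty piece of level $j>i$, so that $n\ge L_j$. It
  consists of a subphrase of a filled kept run and a subphrase of some
  $\sigma(v)$, either of which may be empty. By (\ref{Tent}),
  (\ref{Tracking}), (\ref{Ordered}), and (\ref{Theta}), we have
  $\Delta_{j-1}(u')=\xi e_{j-1}+\rho$, where
  \begin{align}
    |\xi|&\le a_{\ell_{j+1}}\min\{1,n/\ell_{j+1}\},
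    &
    \norm{\rho}&\le 10K_j+\tfrac{1}{2}\theta_ja_n\le\theta_ja_n.
  \end{align}
  Applying $M_{i+1}\cdots M_{j-1}$, we obtain
  \begin{align}
    \label{Piece}
    \norm{\Delta_i(u')}
    \le\norm{e_i}a_{\ell_{j+1}}\min\{1,n/\ell_{j+1}\}+2^{-j}a_n.
  \end{align}
  By (\ref{Lacunary}) and the monotonicity of $a_n$ and $a_n/n$,
  \begin{align}
    \sum_{j:\,\ell_j\le n}a_{\ell_j}
    +n\sum_{j:\,\ell_j>n}\frac{a_{\ell_j}}{\ell_j}\le 4a_n.
  \end{align}
  So summing (\ref{Piece}) over the pieces yields
  $\Delta_i(u)=O(a_n)$. By (\ref{Linear}), the count is
  $n\scal{c}{p_i}+O(a_n)$. Taking expectations and using $a_n=o(n)$,
  we identify $\scal{c}{p_i}=P(w)$.
\end{proof}

The matching lower bound comes from the profiles. Since their
direction is irrational, they affect every string.

\begin{proposition}
  \label{theoLower}
  If $P(w)>0$ then for $n_j:=\lfloor\ell_{j+1}/8\rfloor$ we have
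  \begin{align}
    \liminf_{j\to\infty}\frac{\var F_{n_j}(w)}{a_{n_j}^2}>0.
  \end{align}
\end{proposition}
\begin{proof}
  We first check that $\scal{c}{e_i}\neq 0$. Otherwise $c(x)$ is
  proportional to $|x|$, and then $c(x)=P(w)|x|$ by Proposition
  \ref{theoUpper}. Hence $P(w)=c(s_i)-c(b_i)$ is an integer. But
  $0<P(w)<1$, since $Y$ is aperiodic.

  Let $j>i$, $\ell:=\ell_{j+1}$, and $n:=n_j$. Consider the event that
  the origin is among the first $n$ positions of its frame of level
  $j+1$ and that $E_{j'}$ occurs for all $j'>j$. By (\ref{Summable}),
  its probability is at least $n/(2\ell)-o(1)$, which exceeds $1/17$
  for large $j$. On this event, let $u$ be the phrase formed by the
  tiles of level $j$ contained in $[0,n-1]$. It has length
  $n-O(\ell_j)$. By Proposition \ref{theoLimit}, it lies within the
  first $\ell/4$ positions of a filled kept run, where the profile is
  linear. By (\ref{Tracking}) and (\ref{Theta}),
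  \begin{align}
    \norm{\Delta_i(u)-\frac{|u|a_\ell}{\ell}e_i}
    \le\frac{10K_j2^{-j}}{\theta_j}\le a_{L_j}=O(\ell_j).
  \end{align}
  In view of (\ref{Linear}), the number $F$ of occurrences of $w$
  ending in $[0,n-1]$ satisfies, on the same event,
  \begin{align}
    F-nP(w)=\tfrac{1}{8}\scal{c}{e_i}a_\ell+O(\ell_j).
  \end{align}
  The claim follows since $\ell_j\le a_\ell/j$, $a_\ell\ge a_n$, and
  $F$ is distributed as $F_n(w)$.
\end{proof}

\section{Obstruction to short memory}
\label{secObstruction}

A common bound on the coefficients $\gamma_k$ confines a process to a
compact set of ergodic laws. We will show that a generic source is
disjoint from all members of such a set. The reason is that an ergodic
process cannot correlate with many coprime periods at once. We write
$T$ for the shift on any sequence space.

\begin{lemma}
  \label{theoPeriodic}
  Let $n_1,\ldots,n_m$ be distinct primes, and let $\mu_i$ be a
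  stationary law carried by sequences fixed by $T^{n_i}$. Put
  $\mu:=\frac{1}{m}\sum_i\mu_i$. For every ergodic law $\nu$, every
  stationary coupling $\pi$ of $\mu$ and $\nu$, and all events $U$ and
  $U'$,
  \begin{align}
    \label{Covariance}
    |\pi(U\times U')-\mu(U)\nu(U')|\le m^{-1/2}.
  \end{align}
\end{lemma}
\begin{proof}
  Let $\pi_i$ have density $d\mu_i/d\mu$, a function of the first
  coordinate, with respect to $\pi$. This density is shift invariant.
  So $\pi_i$ is stationary, has first marginal $\mu_i$, and
  $\pi=\frac{1}{m}\sum_i\pi_i$. The second marginals average to the
  ergodic law $\nu$, hence each of them equals $\nu$.

  Put $f:=\mathbf{1}_{U'}-\nu(U')$ and let $f_i$ be its orthogonal
  projection in $L^2(\nu)$ onto the $T^{n_i}$-invariant functions.
  Since $\mathbf{1}_U$ is $T^{n_i}$-invariant under $\mu_i$, the mean
  ergodic theorem gives
  \begin{align}
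    \left|\int\mathbf{1}_U\otimes f\,d\pi_i\right|
    =\left|\int\mathbf{1}_U\otimes f_i\,d\pi_i\right|
    \le\norm{f_i}_2.
  \end{align}
  As $\nu$ is ergodic and $f$ is centered, $f_i$ is a sum of
  eigenfunctions whose eigenvalues are $n_i$-th roots of unity other
  than $1$. These sets of roots are disjoint for distinct primes. So
  the $f_i$ are projections of $f$ onto mutually orthogonal subspaces,
  and $\sum_i\norm{f_i}_2^2\le 1$. Now (\ref{Covariance}) follows by
  the Cauchy-Schwarz inequality.
\end{proof}

\begin{proposition}
  \label{theoCompact}
  Let $\mathcal{K}$ be a weakly compact set of stationary ergodic laws
  over a finite alphabet. A generic $D$-ary process is disjoint from
  all members of $\mathcal{K}$.
\end{proposition}
\begin{proof}
  Fix cylinders $U$, $U'$ and a rational $\epsilon>0$. Consider the
  stationary joint laws $\pi$ whose marginals $\mu$ and $\nu$ satisfy
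  $\nu\in\mathcal{K}$ and
  $|\pi(U\times U')-\mu(U)\nu(U')|\ge\epsilon$. They form a compact
  set. Hence the set $\mathcal{Z}$ of their first marginals is closed.

  We claim that $\mathcal{Z}$ has empty interior. Take a nonempty
  convex open set of stationary laws. It contains the law of a
  periodic orbit \cite{Parthasarathy61}. Repeating periodically the
  first $n$ symbols of a point of this orbit, we see that the set
  contains a law carried by sequences fixed by $T^n$, for every large
  $n$. So it contains a mixture $\mu$ as in Lemma \ref{theoPeriodic}
  with $m>\epsilon^{-2}$, and $\mu\notin\mathcal{Z}$.

  A law that avoids the countably many sets $\mathcal{Z}$ admits only
  the product coupling with each member of $\mathcal{K}$.
\end{proof}

\section{Last step}
\label{secLast}

Theorem \ref{theoMainOne} is the conjunction of Propositions
\ref{theoLimit}--\ref{theoLower} for $14\delta<\eta$. For
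$a_n=\sqrt{n}$, bound (\ref{MainUpper}) gives
$\gamma_k\le C_k^2/\min\{P(w):|w|=k,\,P(w)>0\}<\infty$.

To obtain Theorem \ref{theoMainTwo}, fix an alphabet size, a rational
$\alpha<2$, and an integer $k_0$. Let $\mathcal{K}$ be the set of
stationary laws that satisfy (\ref{Controlled}) for all $k\ge k_0$.
Each variance is a continuous function of the law, so $\mathcal{K}$ is
compact. Its members are ergodic, since $F_n(w)/n\to P(w)$ in $L^2$
for all sufficiently long strings $w$. Countably many such sets cover
the class in the theorem, and we apply Proposition \ref{theoCompact}
to each of them. Short memory implies (\ref{Controlled}) with
$\alpha=1$ and $\Gamma_k=e^k$.

To obtain Theorem \ref{theoMainThree}, take a binary process $X$ that
is ergodic, aperiodic, of zero entropy rate, and disjoint from all
finite-alphabet processes with short memory. A generic process has all
these properties. Let $X'$ be an independent IID process over a finite
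alphabet with entropy rate $h$. The pair $(X,X')$ is ergodic and has
entropy rate $h$. If it were a factor of a finite-alphabet process $Z$
with short memory, then $X$ would be both a function of $Z$ and
independent of $Z$. Thus $X$ would be almost surely constant, contrary
to its aperiodicity.

\end{document}
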